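# A Short Proof of the Exact Error Probability of Level Set Estimation in a Uniformly Sampled Gauss–Markov Field

Claude

*Autonomous unpublished manuscript*

***Abstract*—Level set estimation (LSE) asks where a signal exceeds a threshold when only noisy samples of it are available. Wang, Wu, Yang and Lin found the exact long-run error probability of optimum LSE for a zero-mean Gaussian process with exponential covariance, sampled uniformly in independent Gaussian noise under a power constraint. Their derivation relies on Toeplitz asymptotics, Szegő's theorem, a tabulated integral and a non-central chi-square transform. In this paper, we prove the same formula under the same assumptions without any of these tools. A sign identity first turns the error probability at one instant into an integral over an angle. The classical two-filter rule then gives the posterior variance for every finite number of samples, and its limit far from the ends of the record is read off from a quadratic equation. The known closed-form upper bound follows directly.**

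## I. Introduction

Level set estimation (LSE) is the task of deciding from noisy data where an unknown function exceeds a given level. It arises, for example, in spectrum sensing and pollution monitoring. For a sensor with a fixed power budget, faster sampling gives more samples but noisier ones, so the choice of sampling rate calls for an explicit error formula.

Wang, Wu, Yang and Lin [1] obtained such a formula for a uniformly sampled Gaussian process (GP) with exponential covariance. Their proof has two parts. The first finds the asymptotic posterior variance by computing two Fourier transforms, replacing Toeplitz matrices with circulant ones, applying Szegő's theorem and using an integral table. The second averages the conditional error by means of Craig's form of the Q-function and the moment generating function of a non-central χ² variable. The problem is also treated in [2], [3]. Our comparison is with the proof in [1], as we have not consulted the full texts of those two works.

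Several related facts are well known. The optimality of thresholding the posterior mean appears in [4, Sec. 2.4]. Järvenpää and Corander [5] reduce an expected GP decision error of the present type to Owen's T-function [6], using tabulated bivariate normal identities. Polar coordinates for Gaussian error probabilities are the idea behind Craig's formula [7]. The rule that combines information from the past and the future is due to Mayne [8] and to Fraser and Potter [9], and Georgiou and Lindquist [10] give a time-symmetric version for records with gaps. The recursion (8) below is the scalar Kalman filter [11].

In this paper, we give an elementary proof of the main result of [1], its Theorem 3, together with the two theorems on which it rests. The contribution is the proof, and we claim neither the formula nor the ideas just listed. Two observations keep it short. First, multiplication by the sign of the estimation residual removes the estimator from the error probability. Second, one use of Bayes' rule supplies both the posterior variance and the recursion that determines its limit, and the recursion never has to be solved. We use only Gaussian conditioning and elementary analysis, and no cited result is needed.

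## II. System Model

We use the model of [1]. A random field $x(t)$ is sampled with period $d>0$, and the fusion center receives

$$y_i=\sqrt{E}\,x(id)+\xi_i,\qquad i=1,2,\dots$$

With power budget $P_0$ and hardware energy $E_c$ per sample, the transmission energy is $E=P_0d-E_c$.

**Assumptions 1**

1) *The field is a zero-mean GP with* $\mathbb E[x(t)x(t')]=\rho^{|t-t'|}$, *where* $\rho\in[0,1]$.
2) *The noises* $\xi_i\sim\mathcal N(0,\sigma^2)$, *with* $\sigma^2>0$, *are independent of each other and of the field.*

Let $\gamma_0=P_0/\sigma^2$ and $d_c=E_c/P_0$, so that $d\ge d_c$. We work with $0<\rho<1$ and $d>d_c$, and settle the boundary values after Theorem 3. Write

$$a=\rho^d,\qquad s=\frac{\sigma^2}{E}=\frac1{\gamma_0(d-d_c)},\qquad c=1+a^2+s(1-a^2).$$

Fix a threshold $\gamma>0$. At time $T$, the fusion center estimates $\mathcal S(T)=\{t\in[0,T]:x(t)>\gamma\}$ from $\mathbf y_n=(y_1,\dots,y_n)$, where $n=\lfloor T/d\rfloor$. The error $e(T)$ is the length of the symmetric difference between $\mathcal S(T)$ and its estimate. By Fubini's theorem,

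$$\mathbb E[e(T)]=\int_0^T\mathbb P[t\text{ is misclassified}]\,dt. \tag{1}$$

The goal is to evaluate $\mathcal J=\lim_{T\to\infty}\mathbb E[e(T)]/T$ for the optimum estimator.

## III. Optimal Estimation With Given Samples

In this section, we identify the optimum estimator and compute its error probability at one instant. Given $\mathbf y_n$, the value $x(t)$ is Gaussian with a mean $\hat m_n(t)$ that is linear in $\mathbf y_n$ and a nonrandom variance $v_n(t)\in(0,1]$. The residual $x(t)-\hat m_n(t)$ is $\mathcal N(0,v_n(t))$ and is independent of $\mathbf y_n$.

**Theorem 1** *The estimate* $\{t\in[0,T]:\hat m_n(t)>\gamma\}$ *minimizes* $\mathbb E[e(T)\mid\mathbf y_n]$.

*Proof:* Excluding $t$ is wrong with conditional probability $\mathbb P[x(t)>\gamma\mid\mathbf y_n]$, and including it is wrong with the complementary probability. The former exceeds $1/2$ exactly when $\hat m_n(t)>\gamma$. The rule is therefore optimal at every $t$. ∎

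This estimator is used from now on. Define

$$G(\varphi)=\exp\Big(-\frac{\gamma^2}{2\cos^2\varphi}\Big),\qquad F(v)=\frac1\pi\int_0^{\arcsin\sqrt v}G(\varphi)\,d\varphi. \tag{2}$$

The function $F$ is continuous on $[0,1]$, with values in $[0,1/2]$.

**Lemma 1** *The instant $t$ is misclassified with probability* $F(v_n(t))$.

*Proof:* Write $X=x(t)$, $m=\hat m_n(t)$ and $\varepsilon=X-m$, and let $v_n(t)=\sin^2\alpha$ with $0<\alpha\le\pi/2$. The difference $\mathbb I\{X>\gamma\}-\mathbb I\{m>\gamma\}$ is nonzero exactly when an error occurs, and it then has the sign of $\varepsilon$. Hence

$$\mathbb P[\text{error}]=\mathbb E\big[\operatorname{sgn}(\varepsilon)\big(\mathbb I\{X>\gamma\}-\mathbb I\{m>\gamma\}\big)\big]=\mathbb E\big[\operatorname{sgn}(\varepsilon)\,\mathbb I\{X>\gamma\}\big], \tag{3}$$

because $\varepsilon$ is symmetric and independent of $m$.

Let $(R,\Phi)$ be the polar coordinates of a standard Gaussian vector in the plane. They are independent, $\Phi$ is uniform on $(-\pi,\pi]$, and $\mathbb P[R>r]=e^{-r^2/2}$. Since $\operatorname{Var}X=1$ and $\operatorname{Var}\varepsilon=\operatorname{Cov}(X,\varepsilon)=\sin^2\alpha$, we may take

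$$X=R\cos\Phi,\qquad \varepsilon=R\sin\alpha\,\sin(\alpha+\Phi).$$

Given $\Phi=\varphi$, the event $X>\gamma$ is impossible unless $|\varphi|<\pi/2$. In that range it has probability $G(\varphi)$, and $\operatorname{sgn}\varepsilon=\operatorname{sgn}(\alpha+\varphi)$. Thus (3) equals

$$\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\operatorname{sgn}(\alpha+\varphi)\,G(\varphi)\,d\varphi=\frac1{\pi}\int_0^{\alpha}G(\varphi)\,d\varphi,$$

since $G$ is even and the parts $\varphi<-\alpha$ and $\varphi>\alpha$ cancel. ∎

It remains to compute $v_n(t)$ and to average over time.

## IV. Performance of Uniform Sampling

### A. Posterior Variance

For a finite set $A$ of samples, let

$$p_A(t)=\operatorname{Var}\big(\mathbb E[x(t)\mid A]\big)=1-\operatorname{Var}(x(t)\mid A)\in[0,1)$$

be the variance of $x(t)$ explained by $A$. The next lemma is the scalar two-filter rule.

**Lemma 2** *Let $A$ and $B$ be disjoint finite sets of samples, taken at times $\le t$ and $\ge t$, respectively. Then, for $\tau\ge0$,*

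$$p_A(t+\tau)=\rho^{2\tau}p_A(t),\qquad p_B(t-\tau)=\rho^{2\tau}p_B(t), \tag{4}$$

*and*

$$\frac1{1-p_{A\cup B}(t)}=\frac1{1-p_A(t)}+\frac1{1-p_B(t)}-1. \tag{5}$$

*Proof:* For $u\le t$, the variable $w_\tau=x(t+\tau)-\rho^\tau x(t)$ has covariance $\rho^{t+\tau-u}-\rho^\tau\rho^{t-u}=0$ with $x(u)$. The Gaussian family $\{w_\tau\}_{\tau\ge0}$ is therefore independent of $(x(t),A)$. It follows that $\mathbb E[x(t+\tau)\mid A]=\rho^\tau\,\mathbb E[x(t)\mid A]$, which gives the first identity in (4). The second follows by reversing time, which preserves the covariance.

Each sample in $B$ is a linear combination of $x(t)$, one $w_\tau$ and its own noise. Hence $A$ and $B$ are independent given $x(t)$. By Bayes' rule, the densities of $x(t)$ satisfy

$$f(z\mid A,B)\propto \frac{f(z\mid A)\,f(z\mid B)}{f(z)}.$$

All four densities are Gaussian, and comparing the coefficients of $z^2$ in the exponents gives (5). ∎

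Let $q_k$ be the variance of $x(kd)$ explained by $y_1,\dots,y_k$, with $q_0=0$.

**Theorem 2** *Let $0<\rho<1$ and $d>d_c$. For $t=(k+\mu)d$, with $k\in\{0,\dots,n-1\}$ and $\mu\in[0,1]$,*

$$v_n(t)=\frac{(1-a^{2\mu}q_k)(1-a^{2(1-\mu)}q_{n-k})}{1-a^2q_kq_{n-k}}. \tag{6}$$

*As $k\to\infty$ and $n-k\to\infty$, this converges to*

$$\sigma_e^2(\mu)=\frac{c-a^{2\mu}-a^{2(1-\mu)}}{\sqrt{c^2-4a^2}}, \tag{7}$$

*and* $\operatorname{Var}\hat m_n(t)=1-v_n(t)$ *converges to* $1-\sigma_e^2(\mu)$.

*Proof:* Take $A=\{y_1,\dots,y_k\}$ and $B=\{y_{k+1},\dots,y_n\}$. Stationarity and time reversal give $p_B((k+1)d)=q_{n-k}$. By (4), $p_A(t)=a^{2\mu}q_k$ and $p_B(t)=a^{2(1-\mu)}q_{n-k}$. Substituting these values into (5) gives (6).

Next apply (5) at time $(k+1)d$, with the same $A$ and with $B=\{y_{k+1}\}$. Here $p_A=a^2q_k$ and $p_B=1/(1+s)$, so

$$\frac1{1-q_{k+1}}=\frac1{1-a^2q_k}+\frac1s. \tag{8}$$

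This recursion is increasing in $q_k$, and $q_1>q_0$. Hence $q_k$ increases to a limit $q>0$, and $q<1$ because the right side of (8) is bounded. Passing to the limit gives $s(1-a^2)q=(1-q)(1-a^2q)$, that is,

$$1+a^2q^2=cq. \tag{9}$$

By (9), the numerator of (6) tends to

$$1+a^2q^2-q\big(a^{2\mu}+a^{2(1-\mu)}\big)=q\big(c-a^{2\mu}-a^{2(1-\mu)}\big),$$

and the denominator tends to

$$1-a^2q^2=\sqrt{(1+a^2q^2)^2-4a^2q^2}=q\sqrt{c^2-4a^2}.$$

The factor $q$ cancels, leaving (7). ∎

Since $c\pm2a=(1-a^2)\big(s+\frac{1\pm a}{1\mp a}\big)$, we can rewrite (7) as

$$\sigma_e^2(\mu)=\Big[s+\frac{1+a^2-a^{2\mu}-a^{2(1-\mu)}}{1-a^2}\Big]\Big(s+\frac{1-a}{1+a}\Big)^{-\frac12}\Big(s+\frac{1+a}{1-a}\Big)^{-\frac12},$$

which is [1, eq. (16)].

In [1], this limit is written simply as $n\to\infty$, and is computed as an average over all sampling intervals. Theorem 2 implies that averaged statement. The condition $k\to\infty$ cannot be dropped from the pointwise statement, as Section V shows.

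### B. LSE Error Probability

We can now prove the main result, [1, Theorem 3].

**Theorem 3** *Under Assumptions 1, with $\gamma>0$, $0<\rho<1$ and $d>d_c$, the limit $\mathcal J$ exists and*

$$\mathcal J=\int_0^1F\big(\sigma_e^2(\mu)\big)\,d\mu, \tag{10}$$

*where $\sigma_e^2(\mu)$ is given by (7). Equivalently,*

$$\mathcal J=\frac1\pi\int_0^1\!\!\int_0^{\pi/2}\Big[1+\frac{1-\sigma_e^2(\mu)}{\sigma_e^2(\mu)\sin^2\theta}\Big]^{-\frac12}\exp\Big(-\frac{\gamma^2/2}{1-\sigma_e^2(\mu)\cos^2\theta}\Big)d\theta\,d\mu. \tag{11}$$

*Proof:* The interval $[nd,T]$ contributes at most $d$ to (1), so it suffices to take $T=nd$. By Lemma 1,

$$\frac{\mathbb E[e(nd)]}{nd}=\int_0^1\frac1n\sum_{k=0}^{n-1}F\big(v_n((k+\mu)d)\big)\,d\mu.$$

Fix $\mu$ and $\delta>0$. By Theorem 2 and the continuity of $F$, there is a $K$ such that every term with $K\le k\le n-K$ is within $\delta$ of $F(\sigma_e^2(\mu))$. At most $2K$ terms remain, each in $[0,1/2]$. The average therefore tends to $F(\sigma_e^2(\mu))$, and bounded convergence gives (10).

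To obtain (11), put $v=\sigma_e^2(\mu)$ and substitute $\sin\varphi=\sqrt v\cos\theta$ in (2). Then $\cos^2\varphi=1-v\cos^2\theta$ and

$$\Big|\frac{d\varphi}{d\theta}\Big|=\frac{\sqrt v\,\sin\theta}{\sqrt{1-v\cos^2\theta}}=\Big[1+\frac{1-v}{v\sin^2\theta}\Big]^{-\frac12}.\qquad ∎$$

The remaining parameter values follow directly from Lemma 1, whose proof does not restrict $\rho$ or $d$.

1) If $d=d_c$, the samples are pure noise. Then $v_n\equiv1$ and $\mathcal J=F(1)=\mathbb P[x(t)>\gamma]$. For $\rho<1$, this agrees with the limit $\sigma_e^2\to1$ of (7) as $s\to\infty$.
2) If $\rho=0$ and $d>d_c$, the field has no measurable version, and (1) is taken as the definition of the expected error. Between sampling instants, $v_n=1$, which is also the value of (7). Again $\mathcal J=F(1)$.
3) If $\rho=1$ and $d>d_c$, one variable is observed $n$ times. Then $v_n=s/(s+n)\to0$ and $\mathcal J=0$. This agrees with the limit $\sigma_e^2\to0$ of (7) as $a\to1$, with the integrand of (11) read as $0$.

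Thus (10) and (11) hold for all $\rho\in[0,1]$ and $d\ge d_c$, with these values of $\sigma_e^2$ on the boundary.

### C. Bound for Choosing the Sampling Rate

The sampling rate in [1] is chosen by minimizing an upper bound on $\mathcal J$. That bound, [1, eq. (28)], is the last expression in the following corollary.

**Corollary 1** *For $0<\rho<1$ and $d>d_c$,*

$$\mathcal J\le\frac{e^{-\gamma^2/2}}{\pi}\int_0^1\arcsin\sigma_e(\mu)\,d\mu\le\frac{e^{-\gamma^2/2}}2\Big[\frac{c+(1-a^2)/\ln a}{\sqrt{c^2-4a^2}}\Big]^{\frac12}.$$

*Proof:* The first inequality follows from (10) and $G\le e^{-\gamma^2/2}$. For the second, use $\arcsin z\le\pi z/2$ on $[0,1]$ and the Cauchy–Schwarz inequality. By (7), the bracket equals $\int_0^1\sigma_e^2(\mu)\,d\mu$. ∎

## V. Numerical Example

The following case can be checked by hand. Take $a=1/2$ and $s=5/9$. Then $c=5/3$ and $\sigma_e^2(1/2)=1/2$. The recursion (8) gives $q_1=9/14\approx0.643$ and $q_2=468/703\approx0.666$, already close to $q=2/3$.

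For $n=2$ and $t=3d/2$, formula (6) gives $v_2(t)=19/37$. Inverting the $2\times2$ covariance matrix of the samples gives the same value, $1-2a/(1+s+a)=19/37$.

At the fixed instant $t=d/2$, formula (6) gives $v_n(t)\to1-aq=2/3$, which exceeds $\sigma_e^2(1/2)$. Such boundary effects vanish in the time average $\mathcal J$.

## VI. Conclusions

The exact LSE error probability of [1], for a uniformly sampled GP with exponential covariance in independent Gaussian noise, has been proved by elementary means. A sign identity gives the error at one instant, and the two-filter rule gives the posterior variance. The argument also yields the variance for every finite record and identifies the sense in which it converges.
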